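\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\LT}{\mathcal{L}_{\mathrm{T}}}
\newcommand{\LV}{\mathcal{L}_{\mathrm{V}}}
\newcommand{\Gv}{G_{\mathrm{V}}}
\newcommand{\Lv}{L_{\mathrm{V}}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tGv}{\widetilde{G}_{\mathrm{V}}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bH}{\bm{H}}
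\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}

\title{\bf One Recursion is Enough: A Short Proof of the
Horizon Bounds for Data Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Data mixing tunes the weights of several training domains so that
the trained model has small validation loss. Online methods alternate $T$
parameter updates with one weight update. For strongly convex domain losses and
a budget of $N$ parameter updates, Das, Patel, Razaviyayn and Mirrokni proved a
convergence bound that is minimized at $T=\Theta(\log N)$. Their proof compares
the hypergradient with its estimate term by term in a Neumann series. We give a
short proof built on one invariant ball and one scalar recursion. It recovers
their theorem with its explicit constants. It also applies to every $T\ge1$,
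allows larger step-sizes, and improves the decay factor of the bias from
$1-\eta\mu/2$ to $1-\eta\mu$. Taking expectations in the same recursion gives
their stochastic rate and the horizon $\Theta(\sqrt{N\log N})$.
\end{abstract}

\section{Introduction}
A model trained on several sources of data is shaped by the weight that each
source receives. Choosing these weights, or \textit{data mixing}, is a
\underline{bilevel problem}: the parameters $\bt$ minimize a weighted training
loss, and the weights $\bw$ are judged by the validation loss of the result. The
derivative of that loss in $\bw$, the \textit{hypergradient}, is defined at a
fully trained model. An online method must estimate it from a finite number $T$
of training steps, the \textit{lookahead horizon}.

Das et al.\ \cite{das} quantified the resulting tradeoff. Their main theorem
bounds the suboptimality of the weights by three terms: an optimization error
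that grows with $T$, a bias that decays geometrically, and the price of using an
approximate Hessian. Most of their proof concerns the hypergradient error. It
expands the inverse Hessian in a series, bounds the tail, splits each remaining
term in three, estimates differences of matrix powers, and sums again. Two more
lemmas control the point at which each round starts. We show that these steps
can be avoided.

\medskip
\noindent Our \textbf{contributions} are as follows.

\smallskip
\noindent\underline{A Short Proof at Full Strength}: We prove the main theorem
of \cite{das} (Theorem 6.4 there) and its detailed version (Theorem C.1 there),
with the same constants. Apart from textbook facts, the proof uses one
inequality for the parameters and one identity for their sensitivities. It
yields a sharper bound with no extra work (Appendix~\ref{app:det}).

\smallskip
\noindent\underline{The Same Proof with Noise}: The identity holds along any
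trajectory, so the stochastic theorem (Theorem 6.7 there) follows from it by
taking expectations (Appendix~\ref{app:stoc}).

\section{Related Work}
\textbf{Data Mixing with a Finite Horizon.}
The algorithm, the two theorems and the step-size choices are due to
\cite{das}, which contains the only earlier proof known to us. We keep its
outer argument, namely mirror descent with bounded, inexact gradients. In the
stochastic case we also keep its device of comparing the validation gradient
with its value at the inner optimum.

\medskip
\noindent\textbf{Differentiating Through a Contraction.}
Convergence of the derivatives of a contractive iteration goes back to Gilbert
\cite{gilbert}. Error bounds of the form $q^T+Tq^{T-1}$ appear in Grazzi et al.\
\cite[Proposition 2.1]{grazzi}, and Mehmood et al.\ \cite{mehmood} isolate the
case $b=0$ of Fact~\ref{fact:unroll}. Closest to our argument, Iutzeler et al.\
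\cite[Eq.~(1) and Lemma 2.1]{iutzeler} write the derivative recursion around
the Hessian at the optimum and control the remainder by an a priori bound. Our
identity \eqref{eq:key} adapts that idea. The bounds in
\cite{grazzi,mehmood,iutzeler} concern exact differentiation and assume
Lipschitz second derivatives, so they do not cover the present setting. We do
not invoke them.

\medskip
\noindent\textbf{Warm Starts.}
The distance from a warm start to the moving optimum is usually tracked from
one round to the next \cite{das,zhou}. We use a ball that all the gradient maps
preserve, a familiar device from the theory of iterated function systems
\cite{hutchinson}. Our contribution is to show that these known ideas together
give the theorem of \cite{das} in a few lines.

\section{Notation and Preliminaries}
We write $[m]=\{1,\dots,m\}$, $\bm{\Delta}^m$ for the probability simplex, and
$v^{(j)}$ for a coordinate of $\bm v$. An unmarked norm is Euclidean for vectors
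and the operator norm for matrices. A function is $L$-smooth if its gradient is
$L$-Lipschitz. We set $0^0=1$.

\begin{fact}\label{fact:gd}
If $f$ is $L$-smooth and $\mu$-strongly convex and $0<\eta\le1/L$, then
$\bm x\mapsto\bm x-\eta\nabla f(\bm x)$ is $(1-\eta\mu)$-Lipschitz.
\end{fact}
\noindent Indeed, this map is the gradient of
$\phi=\frac12\|\cdot\|^2-\eta f$, and
$0\le\phi(\bm y)-\phi(\bm x)-\langle\nabla\phi(\bm x),\bm y-\bm x\rangle
\le\frac{1-\eta\mu}{2}\|\bm y-\bm x\|^2$ for all $\bm x,\bm y$. These
inequalities characterize convex $(1-\eta\mu)$-smooth functions
\cite[Theorem 2.1.5]{nesterov}.

\begin{fact}\label{fact:unroll}
Let $0\le q<1$ and $a,b\ge0$. If $e_{t+1}\le qe_t+aq^t+b$ for $0\le t<T$, then
$e_T\le q^Te_0+aTq^{T-1}+b/(1-q)$.
\end{fact}
\noindent To check this, multiply the $t$-th inequality by $q^{T-1-t}$ and add.

\section{Problem Formulation}
There are $m\ge2$ domain losses $\ell_j$ and a validation loss $\LV$, all defined
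on $\mathbb R^d$. The goal is to minimize, over $\bw\in\bm{\Delta}^m$,
\[
F(\bw):=\LV(\bt^*(\bw)),\quad\text{where}\quad
\bt^*(\bw):=\arg\min_{\bt}\LT(\bt,\bw),\quad
\LT(\bt,\bw):=\sum_{j=1}^m w^{(j)}\ell_j(\bt).
\]
Let $\bw^*$ be a minimizer and $F^*=F(\bw^*)$. Derivatives of $\LT$ are taken in
$\bt$, and $\bH^*(\bw):=\nabla^2\LT(\bt^*(\bw),\bw)$.

\medskip
\noindent\textbf{The hypergradient.} Implicit differentiation
(Lemma~\ref{lem:ift}) gives
\begin{equation}\label{eq:hyper}
\nabla F(\bw)^{(j)}=-\big\langle\nabla\LV(\bt^*(\bw)),\,\bz^*\big\rangle,
\qquad \bz^*:=\bH^*(\bw)^{-1}\nabla\ell_j(\bt^*(\bw)).
\end{equation}

\noindent\textbf{Our key insight.} The inverse in \eqref{eq:hyper} never has to
be expanded. The sensitivity $\bz^*$ is the fixed point of the contraction
$\bz\mapsto(\I-\eta\bH^*)\bz+\eta\nabla\ell_j(\bt^*)$, and the algorithm runs a
perturbed copy of this contraction. It is enough to bound the perturbation in
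a single step. Table~\ref{tab} shows what this gives.

\begin{table}[htb]
\centering
\caption{The deterministic guarantee. The constants are defined in
Section~\ref{sec:det}.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
 & Das et al.\ \cite{das} & Theorem~\ref{thm:det-full}\\
\midrule
Horizon & $T\ge\lceil\log4/(\eta\mu)\rceil$ & $T\ge1$\\
Step-size & $\eta<\min(1/\hL,\mu/L^2)$ & $\eta\le\min(1/\hL,1/L)$\\
Decay factor of the bias & $1-\eta\mu/2$ & $1-\eta\mu$\\
Hessian error & $2\delta G\Gv/\min(\mu^2,\hmu^2)$ & $2\delta G\Gv/(\mu\hmu)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Motivating Example and Initial Insights}
Both ingredients are visible in the quadratic example of \cite{das}, where
$\ell_1(\theta)=\theta^2/2$ and $\ell_2(\theta)=(\theta-1)^2/2$. Let
$q=1-\eta\in[0,1)$. A parameter update reads
$\theta_{t+1}=q\theta_t+(1-q)\theta^*$ with $\theta^*\in[0,1]$. Thus an interval
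containing $[0,1]$ is never left, however often the weights change. The
sensitivity estimate $z_{t+1}=qz_t+\eta\ell_j'(\theta_t)$, started at $z_0=0$,
satisfies
\[
z_{t+1}-z^*=q(z_t-z^*)+\eta q^t(\theta_0-\theta^*),
\quad\text{so}\quad
z_T-z^*=-q^Tz^*+\eta Tq^{T-1}(\theta_0-\theta^*).
\]
These are the two parts of the finite horizon bias. The general proof is this
computation with norms.

\section{Main Results: One Recursion is Enough}
\subsection{The Algorithm with an Approximate Hessian}
Algorithm~\ref{alg} is Algorithm 2 of \cite{das}, with their variable $\bm u$
replaced by $\bz=\eta\bm u$. It makes $N=KT$ parameter updates. We write
$\overline{\bw}_K=\frac1K\sum_{k=0}^{K-1}\bw_k$ and $\bt_k^*=\bt^*(\bw_k)$.

\begin{algorithm}[htb]
\caption{Data mixing with an approximate Hessian \cite{das}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bt_{0,0}$, step-sizes $\eta,\alpha>0$, integers
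$K,T\ge1$, Hessian approximator $\bm{\mathcal H}$.
\STATE Set $\bw_0=(1/m,\dots,1/m)$.
\FOR{$k=0,\dots,K-1$}
\STATE Set $\bH_k=\bm{\mathcal H}(\bw_k)$ and $\bz_{k,0}^{(j)}=\bm0$ for
$j\in[m]$.
\FOR{$t=0,\dots,T-1$}
\STATE $\bt_{k,t+1}=\bt_{k,t}-\eta\sum_jw_k^{(j)}\nabla\ell_j(\bt_{k,t})$.
\STATE $\bz_{k,t+1}^{(j)}=(\I-\eta\bH_k)\bz_{k,t}^{(j)}
+\eta\nabla\ell_j(\bt_{k,t})$ for $j\in[m]$.
\ENDFOR
\STATE $g_k^{(j)}=-\langle\nabla\LV(\bt_{k,T}),\bz_{k,T}^{(j)}\rangle$ for
$j\in[m]$.
\STATE Define $\bw_{k+1}\in\bm{\Delta}^m$ by
$w_{k+1}^{(j)}\propto w_k^{(j)}\exp(-\alpha g_k^{(j)})$, and set
$\bt_{k+1,0}=\bt_{k,T}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Result for Algorithm~\ref{alg}}\label{sec:det}
Let $\mathcal S\subseteq\mathbb R^d$ be any set that contains all the iterates
$\bt_{k,t}$ and all the minimizers $\bt^*(\bw)$.

\begin{assumption}[\textbf{Domain losses}]\label{a1}
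Every $\ell_j$ is $L$-smooth and $\mu$-strongly convex, with
$\|\nabla\ell_j\|\le G$ on $\mathcal S$.
\end{assumption}

\begin{assumption}[\textbf{Validation loss}]\label{a2}
$\LV$ is $\Lv$-smooth, with $\|\nabla\LV\|\le\Gv$ on $\mathcal S$.
\end{assumption}

\begin{assumption}[\textbf{Hessian approximation}]\label{a3}
For all $\bw\in\bm{\Delta}^m$, the Hessian $\bH^*(\bw)$ exists,
$\|\bm{\mathcal H}(\bw)-\bH^*(\bw)\|\le\delta$, and
$\hmu\I\preceq\bm{\mathcal H}(\bw)\preceq\hL\I$.
\end{assumption}

\noindent The constants $\mu,\hmu,G,\Gv$ are positive.

\begin{remark}
The assumptions of \cite{das} are the case $\mathcal S=\mathbb R^d$. Read
literally, that case is empty, since a strongly convex function has unbounded
gradient. We introduce $\mathcal S$ so that the theorem has content. Step 1 of
our proof, which does not use $G$ or $\Gv$, shows that $\mathcal S$ can be a
ball independent of $K$, $T$, $\eta$ and $\alpha$. Finite $G$ and $\Gv$ then
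exist automatically.
\end{remark}

\begin{theorem}[{\cite[Theorem 6.4]{das}}]\label{thm:det}
Let Assumptions \ref{a1}--\ref{a3} hold and let $F$ be convex. There is a choice
of $\alpha$ such that, for all $\eta<\min(1/\hL,\mu/L^2)$ and
$T\ge\lceil\frac{\log4}{\eta\mu}\rceil$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
F(\overline{\bw}_K)-F^*\le
\underbrace{c_1\sqrt{T/N}
+\Big(1-\frac{\eta\mu}2\Big)^{T-1}(c_2\eta T+c_3)}_{\mathcal E(T)}
+\,c_4\delta,
\end{equation}
where $c_1,\dots,c_4$ do not depend on $T$ or $N$.
\end{theorem}

\noindent\textbf{Reducible error.} For fixed $\eta$, the part $\mathcal E(T)$ is
smallest at $T=\Theta(\log N)$, where it is $\cO(\sqrt{\log N/N})$.
Appendix~\ref{app:det} gives the constants and proves both claims.

\subsection{Extension to the Stochastic Case}
Algorithm 3 of \cite{das} replaces the gradients in lines 6, 7 and 9 by
estimates $\widetilde\nabla\ell_j$ and $\widetilde\nabla\LV$. Lines 6 and 7 may
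share their samples. Now $\mathcal S$ must contain the iterates almost surely.
(If the noise has norm at most $B$, it suffices to increase the radius of the
ball above by $B/\mu$.)

\begin{assumption}[\textbf{Stochastic gradients}]\label{a4}
Conditionally on all earlier steps, each estimate is unbiased and has mean
squared error at most $\sigma^2$.
\end{assumption}

\begin{theorem}[{\cite[Theorem 6.7]{das}}]\label{thm:stoc}
Let Assumptions \ref{a1}--\ref{a3} and \ref{a4} hold and let $F$ be convex. For
all $T$ above a threshold independent of $N$, and for suitable $\alpha$ and
$\eta$,
\[
\E[F(\overline{\bw}_K)]-F^*\le
\cO\big(\sqrt{T/N}\big)+\cO\big(\sqrt{\log T/T}\big)+\cO(\delta).
\]
\end{theorem}

\noindent\textbf{Reducible error.} The sum of the first two terms is smallest at
$T=\Theta(\sqrt{N\log N})$. See Appendix~\ref{app:stoc} for the constants and
the proof.

\subsection{Proof Sketch: Bounding the Hypergradient Error}
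Let $q=1-\eta\mu$. Every parameter update is a $q$-contraction that moves the
minimizer of $\ell_1$ by $\cO(\eta)$. Hence one ball holds the whole run, and
$\|\bt_{k,t}-\bt_k^*\|=\cO(q^t)$ in every round. Line 7 differs from the ideal
contraction in two places. The wrong evaluation point costs $\cO(\eta q^t)$ per
step, and the wrong Hessian costs $\cO(\eta\delta)$. Fact~\ref{fact:unroll} adds
up these costs and produces the bias and the Hessian error together.

\section{Conclusion}
The horizon bounds of \cite{das} follow from an invariant ball, a one-step
recursion and the regret bound for exponential weights. As in the theorems of
\cite{das}, the optimal horizons are minimizers of upper bounds; we prove no
lower bound for the algorithm. Our explicit stochastic bound has an extra term
depending on $m$, of lower order in $T$ (Remark~\ref{rem:m}). Strong convexity
supplies both contractions, so non-convex domain losses would need a different
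argument.

\newpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Detailed Version and Proof of Theorem~\ref{thm:det}}\label{app:det}
Let $D$ bound the distance between the minimizers of any two domain losses, and
put
\[
q:=1-\eta\mu,\qquad R_0:=\|\bt_{0,0}-\bt_0^*\|+2LD/\mu.
\]

\begin{theorem}[\textbf{Detailed version of Theorem~\ref{thm:det}}]
\label{thm:det-full}
Let Assumptions \ref{a1}--\ref{a3} hold, let $F$ be convex, and take
$\alpha=\frac{\hmu\sqrt{\log m}}{\sqrt K\,G\Gv}$. For all
$\eta\le\min(1/\hL,1/L)$ and $T\ge1$,
\begin{equation}\label{eq:sharp}
F(\overline{\bw}_K)-F^*\le\frac{3G\Gv\sqrt{\log m}}{2\hmu\sqrt K}+2\varepsilon,
\end{equation}
where
\[
\varepsilon:=\eta Tq^{T-1}L\Gv R_0+q^T\,\frac{\Lv GR_0+G\Gv}{\mu}
+\frac{\delta G\Gv}{\mu\hmu}.
\]
In particular, Theorem~\ref{thm:det} holds with the constants of
\cite[Theorem C.1]{das}:
\[
c_1=\frac{3G\Gv\sqrt{\log m}}{2\hmu},\quad
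c_2=2(L\Gv+\Lv G)R,\quad
c_3=\frac{2G\Gv}{\mu},\quad
c_4=\frac{2G\Gv}{\min(\mu^2,\hmu^2)},
\]
where $R=2\max\big(\|\bt_{0,0}-\bt_0^*\|,(2L/\mu+1)D\big)$. For fixed $\eta$ and
$N\to\infty$, the horizon $T_0=\lceil\frac{2\log N}{\eta\mu}\rceil$ gives
$\mathcal E(T_0)=\cO\big(c_1\sqrt{\log N/(\eta\mu N)}\big)$, and every admissible
horizon minimizing $\mathcal E$ is $\Theta(\log N)$.
\end{theorem}

\begin{proof}
\textbf{Step 1: One ball holds the whole run.}
Let $\bc$ minimize $\ell_1$, let $r=R_0-LD/\mu$, and write
$\Phi_{\bw}(\bt)=\bt-\eta\nabla\LT(\bt,\bw)$. Each $\nabla\ell_j$ vanishes within
distance $D$ of $\bc$, so $\|\nabla\LT(\bc,\bw)\|\le LD$ for all $\bw$. Strong
convexity then gives $\|\bt^*(\bw)-\bc\|\le LD/\mu\le r$, and hence
$\|\bt_{0,0}-\bc\|\le r$. By Fact~\ref{fact:gd},
\begin{equation}\label{eq:ball}
\|\Phi_{\bw}(\bt)-\bc\|\le q\|\bt-\bc\|+\eta LD\le q\|\bt-\bc\|+(1-q)r.
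\end{equation}
So every iterate lies within $r$ of $\bc$, and therefore within $R_0$ of every
$\bt^*(\bw)$. Since $\Phi_{\bw_k}$ fixes $\bt_k^*$,
\begin{equation}\label{eq:theta}
\|\bt_{k,t}-\bt_k^*\|\le q^tR_0 .
\end{equation}

\noindent\textbf{Step 2: One recursion bounds the hypergradient error.}
Fix $k$ and $j$, and drop them from $\bt$, $\bz$ and $\bH$. Let
$\bH^*=\bH^*(\bw_k)$, so that $\mu\I\preceq\bH^*\preceq L\I$, and let $\bz^*$ be
as in \eqref{eq:hyper}. Then $\|\I-\eta\bH^*\|\le q$ and $\|\bz^*\|\le G/\mu$.
Line 7 gives $\|\bz_{t+1}\|\le(1-\eta\hmu)\|\bz_t\|+\eta G$, so
$\|\bz_t\|\le G/\hmu$ by induction. Because
$\bH^*\bz^*=\nabla\ell_j(\bt^*)$, line 7 can be rewritten as
\begin{equation}\label{eq:key}
\bz_{t+1}-\bz^*=(\I-\eta\bH^*)(\bz_t-\bz^*)
+\eta\big(\nabla\ell_j(\bt_t)-\nabla\ell_j(\bt^*)\big)
+\eta(\bH^*-\bH)\bz_t .
\end{equation}
By \eqref{eq:theta}, the error $e_t=\|\bz_t-\bz^*\|$ thus obeys
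$e_{t+1}\le qe_t+\eta LR_0q^t+\eta\delta G/\hmu$. Fact~\ref{fact:unroll} yields
\[
e_T\le q^T\frac G\mu+\eta Tq^{T-1}LR_0+\frac{\delta G}{\mu\hmu}.
\]
Consequently,
\begin{align*}
\big|\nabla F(\bw_k)^{(j)}-g_k^{(j)}\big|
&=\big|\langle\nabla\LV(\bt_T),\bz_T-\bz^*\rangle
+\langle\nabla\LV(\bt_T)-\nabla\LV(\bt^*),\bz^*\rangle\big|\\
&\le\Gv e_T+\Lv q^TR_0\,G/\mu\;\le\;\varepsilon .
\end{align*}

\noindent\textbf{Step 3: Mirror descent.}
We use two textbook facts, proved below for completeness. Jensen's inequality,
Lemma~\ref{lem:ift} and Lemma~\ref{lem:hedge} give
\begin{equation}\label{eq:outer}
F(\overline{\bw}_K)-F^*\le\frac{\log m}{\alpha K}
+\frac1K\sum_{k=0}^{K-1}\Big(\frac\alpha2\|\bg_k\|_\infty^2
+\langle\nabla F(\bw_k)-\bg_k,\bw_k-\bw^*\rangle\Big).
\end{equation}
By Step 2, $\|\bg_k\|_\infty\le G\Gv/\hmu$, and each inner product is at most
$2\varepsilon$ because $\|\bw_k-\bw^*\|_1\le2$. Substituting $\alpha$ proves
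\eqref{eq:sharp}.

\medskip
\noindent\textbf{The stated constants and horizon.}
Under the conditions of Theorem~\ref{thm:det}, we have $\eta<\mu/L^2\le1/L$ and
$1/\mu\le\eta T$, so $\Lv GR_0/\mu\le\eta T\Lv GR_0$. Also $q\le1-\eta\mu/2$,
$R_0\le R$ and $\mu\hmu\ge\min(\mu^2,\hmu^2)$. Hence \eqref{eq:sharp} implies
\eqref{eq:main} with the listed constants.

Finally, $(1-\eta\mu/2)^{T_0-1}\le2/N$, which gives the bound on
$\mathcal E(T_0)$. At a minimizer $T$, both $c_1\sqrt{T/N}$ and
$c_3(1-\eta\mu/2)^{T-1}$ are at most $\mathcal E(T_0)=\cO(\sqrt{\log N/N})$. The
first forces $T=\cO(\log N)$ and the second forces $T=\Omega(\log N)$.
\end{proof}

The first lemma is the usual regret bound for exponential weights
(cf.\ \cite[Theorem 2.2]{cbl}).

\begin{lemma}\label{lem:hedge}
For arbitrary vectors $\bg_k$, the weights in Algorithm~\ref{alg} satisfy
\[
\sum_{k<K}\langle\bg_k,\bw_k-\bw^*\rangle
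\le\frac{\log m}\alpha+\frac\alpha2\sum_{k<K}\|\bg_k\|_\infty^2 .
\]
\end{lemma}
\begin{proof}
Let $W_k=\sum_j\exp(-\alpha\sum_{i<k}g_i^{(j)})$. Hoeffding's lemma states that
$\log\E e^X\le\E X+b^2/2$ whenever $|X|\le b$. Therefore
\[
\log\frac{W_{k+1}}{W_k}=\log\sum_jw_k^{(j)}e^{-\alpha g_k^{(j)}}
\le-\alpha\langle\bg_k,\bw_k\rangle+\frac{\alpha^2}2\|\bg_k\|_\infty^2 .
\]
Sum over $k$, and use $W_0=m$ and
$\log W_K\ge-\alpha\min_j\sum_kg_k^{(j)}\ge-\alpha\sum_k\langle\bg_k,\bw^*\rangle$.
\end{proof}

\begin{lemma}\label{lem:ift}
If $F$ is convex, the vector \eqref{eq:hyper} satisfies
$F(\bw)-F^*\le\langle\nabla F(\bw),\bw-\bw^*\rangle$.
\end{lemma}
\begin{proof}
Let $\bm v=\bw^*-\bw$ and $\bm x_\tau=\bt^*(\bw+\tau\bm v)$ for $\tau\in[0,1]$.
Optimality of $\bm x_\tau$ means that
\[
\nabla\LT(\bm x_\tau,\bw)=-\tau\sum_jv^{(j)}\nabla\ell_j(\bm x_\tau).
\]
The right side is $\cO(\tau)$, so $\bm x_\tau-\bm x_0=\cO(\tau)$ by strong
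convexity. Expanding both sides at $\bm x_0$ gives
$\bH^*(\bw)(\bm x_\tau-\bm x_0)=-\tau\sum_jv^{(j)}\nabla\ell_j(\bm x_0)+o(\tau)$.
Hence $F(\bw+\tau\bm v)-F(\bw)=\tau\langle\nabla F(\bw),\bm v\rangle+o(\tau)$. By
convexity this is at most $\tau(F^*-F(\bw))$. Divide by $\tau$ and let
$\tau\downarrow0$.
\end{proof}

\section{Detailed Version and Proof of Theorem~\ref{thm:stoc}}\label{app:stoc}
Put $\tG=\sqrt{G^2+\sigma^2}$, $\tGv=\sqrt{\Gv^2+\sigma^2}$ and
$\Lambda=L\Gv/\mu+\Lv\tG/\hmu$.

\begin{theorem}[\textbf{Detailed version of Theorem~\ref{thm:stoc}}]
\label{thm:stoc-full}
Let Assumptions \ref{a1}--\ref{a3} and \ref{a4} hold and let $F$ be convex. Take
$\alpha=\frac{\hmu\sqrt{\log m}}{\sqrt K\,\tG\tGv}$ and
$\eta=\frac{4\log T}{\mu T}$, with $T\ge2$ large enough that
$\eta\le\min(1/\hL,1/L)$. Then
\begin{align*}
\E[F(\overline{\bw}_K)]-F^*\le{}&
(2+m\eta\hmu)\frac{\tG\tGv\sqrt{\log m}}{\hmu\sqrt K}
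+\frac{8\sigma\Lambda}{\mu}\sqrt{\frac{\log T}T}\\
&+\frac{8\Lambda R_0\log T+2G\Gv/\mu}{T^2}
+\frac{2\delta G\Gv}{\mu\hmu}.
\end{align*}
Since $\eta\hmu\le1$ and $K=N/T$, this implies Theorem~\ref{thm:stoc}.
\end{theorem}

\begin{proof}
We follow the same three steps, with the same notation. Let $\E_k$ denote
expectation given the rounds before $k$. Put $d_k=\|\bt_{k,0}-\bt_k^*\|$ and
$s=\sigma\sqrt{\eta/\mu}$.

\medskip
\noindent\textbf{Step 1.} Each update is $\Phi_{\bw_k}(\bt_t)$ plus conditionally
centered noise. By Jensen's inequality over the domains, this noise has second
moment at most $\eta^2\sigma^2=(1-q)s^2$. So \eqref{eq:ball}, convexity of the
square, and Fact~\ref{fact:gd} give
\begin{align*}
\E\|\bt_{t+1}-\bc\|^2&\le q\,\E\|\bt_t-\bc\|^2+(1-q)(r^2+s^2),\\
\E_k\|\bt_{t+1}-\bt^*\|^2&\le q^2\,\E_k\|\bt_t-\bt^*\|^2+(1-q)s^2 .
\end{align*}
The first inequality keeps $\E\|\bt_t-\bc\|^2\le r^2+s^2$ throughout the run. With
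the second, we obtain
\begin{equation}\label{eq:theta-s}
\E d_k\le R_0+s,\qquad
\big(\E_k\|\bt_t-\bt^*\|^2\big)^{1/2}\le q^td_k+s .
\end{equation}

\noindent\textbf{Step 2.} Write the sensitivity computed by the algorithm as
$\bz_t+\bn_t$. Here $\bz_t$ follows line 7 with exact gradients at the random
iterates, $\bn_0=\bm0$, and
\[
\bn_{t+1}=(\I-\eta\bH)\bn_t
+\eta\big(\widetilde\nabla\ell_j(\bt_t)-\nabla\ell_j(\bt_t)\big).
\]
Then $\E_k\bn_t=\bm0$ and
$\E_k\|\bn_{t+1}\|^2\le(1-\eta\hmu)\E_k\|\bn_t\|^2+\eta^2\sigma^2$, so
$\E_k\|\bn_t\|^2\le\eta\sigma^2/\hmu$. As before $\|\bz_t\|\le G/\hmu$, and the
same induction in the $L^2$ norm gives
$(\E_k\|\bz_t+\bn_t\|^2)^{1/2}\le\tG/\hmu$.

Identity \eqref{eq:key} holds on every sample path. By \eqref{eq:theta-s} and
Fact~\ref{fact:unroll}, the error $e_t=\E_k\|\bz_t-\bz^*\|$ satisfies
\[
e_T\le q^T\frac G\mu+\eta Tq^{T-1}Ld_k+\frac{Ls}{\mu}+\frac{\delta G}{\mu\hmu}.
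\]
The validation estimate is conditionally unbiased and $\E_k\bn_T=\bm0$. Therefore
\[
\nabla F(\bw_k)^{(j)}-\E_kg_k^{(j)}
=\E_k\langle\nabla\LV(\bt^*),\bz_T-\bz^*\rangle
+\E_k\langle\nabla\LV(\bt_T)-\nabla\LV(\bt^*),\bz_T+\bn_T\rangle .
\]
By Cauchy--Schwarz, the absolute value of this is at most
$\Gv e_T+\Lv(q^Td_k+s)\tG/\hmu$. Our step-size has $\eta\mu T=4\log T\ge1$ and
$q^{T-1}\le e^{-\eta\mu T/2}=T^{-2}$. Hence
\begin{equation}\label{eq:bias-s}
\|\nabla F(\bw_k)-\E_k\bg_k\|_\infty\le
\Lambda\Big(\frac{4\log T}{T^2}\,d_k+s\Big)
+\frac{G\Gv}{\mu T^2}+\frac{\delta G\Gv}{\mu\hmu}.
\end{equation}

\noindent\textbf{Step 3.} Average over the validation sample first, and then bound
$\max_j\|\bn_T^{(j)}\|^2$ by the sum over $j$. This gives
\[
\E\|\bg_k\|_\infty^2
\le2\tGv^2\Big(\frac{G^2}{\hmu^2}+\frac{m\eta\sigma^2}{\hmu}\Big)
\le2(1+m\eta\hmu)\frac{\tG^2\tGv^2}{\hmu^2}.
\]
Now take expectations in \eqref{eq:outer}, which holds on every sample path. The
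two terms containing $\alpha$ give the first term of the theorem. Since $\bw_k$
is fixed under $\E_k$, each inner product contributes at most twice the
expectation of \eqref{eq:bias-s}. The other three terms now follow from
$\E d_k\le R_0+s$, $4\log T\le T^2$ and $s=(2\sigma/\mu)\sqrt{\log T/T}$.
\end{proof}

\noindent\textbf{The horizon.} For constants $a,b>0$, the function
$a\sqrt{T/N}+b\sqrt{\log T/T}$ is $\cO((\log N/N)^{1/4})$ at
$T=\lceil\sqrt{N\log N}\rceil$. At a minimizer over admissible $T\ge2$, both
summands must obey this bound. The first forces $T=\cO(\sqrt{N\log N})$. The
second forces $T/\log T=\Omega(\sqrt{N/\log N})$, so $\log T=\Omega(\log N)$ and
$T=\Omega(\sqrt{N\log N})$.

\begin{remark}\label{rem:m}
The detailed stochastic bound in \cite[Theorem D.1]{das} is stated in $\cO(\cdot)$
notation and omits terms of order $\log T/T^2$. Apart from those terms,
Theorem~\ref{thm:stoc-full} recovers it up to absolute constants once
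$m\eta\hmu\le1$. This condition is a threshold on $T$ that does not depend on
$N$. Below that threshold we do not claim the factor $\sqrt{\log m}$ alone. The
argument in \cite{das} obtains it by passing from a bound on each $\E|g_k^{(j)}|$
to the same bound on $\E\|\bg_k\|_\infty$, a step that is not valid in general.
The term $m\eta\hmu$ accounts for this maximum.
\end{remark}

\end{document}
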